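# A short proof of the $O(\log^2 n)$ bound for metrical task systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Bartal, Blum, Burch, and Tomkins [BBBT97] that every $n$-state metrical task system has a randomized algorithm with competitive ratio $O(\log^6 n/\log\log n)$. The proof yields the optimal ratio $O(\log^2 n)$, first obtained in [BCLL19]. The algorithm draws one random function at the start, subtracts it from the work function, and always occupies a minimizer of the difference. Its movement is bounded by one integration by parts. The random function comes from an explicit map of the metric into Euclidean space, whose analysis reduces to a harmonic sum. No trees, random partitions, or mirror descent are needed.

## 1 Introduction

A *metrical task system* (MTS) [BLS92] consists of a metric space $(X,d)$ of $n\ge 2$ states and an initial state $y_0$. Tasks $c_1,\dots,c_T$ arrive one at a time, each assigning a nonnegative cost to every state. After seeing $c_t$, an on-line algorithm chooses a state $y_t$. It pays the *movement cost* $d(y_{t-1},y_t)$ and the *service cost* $c_t(y_t)$.

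Let $\mathrm{OPT}$ be the least total cost attainable when all the tasks are known in advance. A randomized algorithm is *$\rho$-competitive against an oblivious adversary* if there is a constant $b$ such that, for every fixed task sequence,

$$\mathbf E\sum_{t=1}^T\bigl(d(y_{t-1},y_t)+c_t(y_t)\bigr)\le \rho\cdot \mathrm{OPT}+b .$$

Without randomization the best ratio is $2n-1$ [BLS92]. Bartal, Blum, Burch, and Tomkins [BBBT97] give the first polylogarithmic randomized ratio for all metrics, $O(\log^6 n/\log\log n)$. They approximate the metric by a random hierarchically well-separated tree (HST) [Bar96] and recursively combine algorithms for its subtrees. Fiat and Mendel [FM03] sharpen this recursion. Bubeck, Cohen, Lee, and Lee [BCLL19] reach $O(\log^2 n)$, and Bubeck, Coester, and Rabani [BCR23] show that some metrics require $\Omega(\log^2 n)$.

The simplest earlier proofs that we know use mirror descent. The quickest route in [BCLL19] gives $O(\log^3 n)$. It combines the tree embedding of [FRT04], the depth reduction of [BBMN15], an existence theorem for a differential inclusion, and a potential analysis of the solution. A further gluing argument gives $O(\log^2 n)$. Coester and Lee [CL22] replace the gluing by a single regularizer, keeping the tree embedding and the depth reduction. Ebrahimnejad and Lee [EL22] avoid the tree embedding by extending that analysis to a hierarchy of nets, which requires random partitions and a compression step. The recent minimax method of [KMPS26] treats MTS on star metrics.

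### 1.1 The Euclidean approximation

We replace the tree by a set of points in Euclidean space, each of which can be cut off from the others by a hyperplane.

**Definition 1 (exposed embedding)** *A map $\varphi:X\to\mathbb R^N$ is $K$-exposed if for every $x\in X$ there is a vector $v_x$ with $\|v_x\|\le K$ such that, for all $y\in X$,*

$$\|\varphi(x)-\varphi(y)\|\;\le\; d(x,y)\;\le\;\langle v_x,\ \varphi(x)-\varphi(y)\rangle . \tag{1}$$

Write $\Delta$ for the diameter of $X$, and let $H_n=1+\frac12+\dots+\frac1n$.

**Theorem 1** *If $X$ has a $K$-exposed embedding, then there is a randomized on-line algorithm whose expected cost on every task sequence is at most $(1+4K\ln 2n)(\mathrm{OPT}+\Delta)$.*

**Theorem 2** *Every $n$-point metric space has a $64H_n$-exposed embedding.*

Together these give the ratio $O(\log^2 n)$. Each follows from two short lemmas. The argument applies directly to arbitrary tasks in discrete time, and it needs no separate step to remove dependence on the diameter.

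The closest relative of Theorem 1 is Sellke's functional Steiner point for chasing convex functions [Sel20]; see also [AGGT20]. Sellke perturbs the work function linearly, reads the service cost off the perturbed minimum, and bounds movement by the divergence theorem. We follow that outline. In his setting convexity allows the algorithm to play the *average* of the perturbed minimizers. We must play a single random minimizer, and the vectors $v_x$ are the added ingredient that controls its movement. Following a perturbed leader goes back to Hannan [Han57] and Kalai and Vempala [KV05], and an analysis by Gaussian smoothing appears in [ALST14].

Theorem 2 strengthens Bourgain's embedding theorem [Bou85], since (1) implies distortion at most $K$. Its building blocks, normalized indicators of balls, are familiar in coarse geometry (see, for example, [Tes08]). Charging $1/k$ to the $k$th nearest point is an idea used in [CKR01, FRT04].

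Section 2 collects the preliminaries. Section 3 proves Theorem 1, and Section 4 proves Theorem 2 and deduces the main result. Section 5 records some consequences.

## 2 Preliminaries and intuition

The *work function* $w_t(y)$ is the least cost of serving the first $t$ tasks and then moving to $y$. Thus $w_0(y)=d(y_0,y)$ and

$$w_t(y)=\min_{x\in X}\ \{w_{t-1}(x)+c_t(x)+d(x,y)\}. \tag{2}$$

Each $w_t$ is a minimum of 1-Lipschitz functions of $y$, so it is 1-Lipschitz. Every term in (2) is therefore at least $w_{t-1}(y)$. Also, an optimal schedule can be extended to end at any state for an extra cost of at most $\Delta$. Hence, pointwise,

$$0\le w_0\le w_1\le\dots\le w_T\le \mathrm{OPT}+\Delta . \tag{3}$$

We use three textbook facts about a standard Gaussian vector $g\in\mathbb R^N$. Their proofs are in the Appendix.

- **(G1)** If $\|u\|\le1$ and $L>0$, then $\Pr[\langle u,g\rangle\ge L]\le e^{-L^2/2}$.
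- **(G2)** If $\|u_1\|,\dots,\|u_n\|\le K$, then $\mathbf E\max_i|\langle u_i,g\rangle|\le K\sqrt{2\ln 2n}$.
- **(G3)** If $F:\mathbb R^N\to\mathbb R$ is Lipschitz and $u\in\mathbb R^N$, then $\mathbf E\langle u,\nabla F(g)\rangle=\mathbf E[\langle u,g\rangle F(g)]$.

An algorithm that always occupies a minimizer of $w_t$ pays little for service, but tiny tasks can make it travel back and forth indefinitely. We will steady it with noise. The left inequality in (1) makes the noise flat enough to preserve the low service cost. The right inequality turns the length of a move into a derivative with respect to the noise, to which (G3) applies.

## 3 Following a perturbed work function

### 3.1 Strategy

Fix a $K$-exposed embedding $\varphi$ and let $L=2\sqrt{\ln 2n}$. For $w:X\to\mathbb R$ and $g\in\mathbb R^N$, define

$$M_w(g)=\min_{y\in X}\ \Bigl\{w(y)-\tfrac1L\langle g,\varphi(y)\rangle\Bigr\}.$$

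The *leader* $\ell_w(g)$ is the state attaining this minimum, with ties broken in a fixed order. We usually omit the argument $g$. By (3), for every $g$,

$$M_{w_T}-M_{w_0}\le \mathrm{OPT}+\Delta . \tag{4}$$

Call $g$ *good* if $\langle g,\varphi(y)-\varphi(x)\rangle<L\,d(x,y)$ for all $x\ne y$. By (1) and (G1), a standard Gaussian violates this for a given ordered pair with probability at most $1/(4n^2)$. So it is good with probability at least $3/4$.

**Strategy 1** *Before the first task, draw a standard Gaussian vector $g$ conditioned on being good. Serve task $t$ in the state $y_t=\ell_{w_t}(g)$.*

Since $w_0=d(y_0,\cdot)$ and $g$ is good, the formula $y_t=\ell_{w_t}(g)$ also holds for $t=0$.

### 3.2 Performance

Both kinds of cost are charged to the growth of $M$.

**Lemma 1** *If $g$ is good, then $c_t(y_t)\le M_{w_t}-M_{w_{t-1}}$.*

**Proof.** Put $y=y_t$ and let $x$ attain the minimum in (2). Then

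$$w_t(x)\le w_{t-1}(x)+c_t(x)=w_t(y)-d(x,y).$$

If $x\neq y$, this gives $w_t(y)-w_t(x)>\frac1L\langle g,\varphi(y)-\varphi(x)\rangle$, which is impossible because $y$ is the leader. So $x=y$, and $c_t(y)=w_t(y)-w_{t-1}(y)$. This is at most $M_{w_t}-M_{w_{t-1}}$, since $y$ attains the first minimum and is a candidate for the second. ∎

In the next lemma $g$ is *not* conditioned. Let $U=\max_x|\langle v_x,g\rangle|$.

**Lemma 2** *If $w\le w'$ are fixed functions on $X$ and $g$ is a standard Gaussian, then*

$$\mathbf E\,d(\ell_w,\ell_{w'})\le L\cdot\mathbf E\bigl[U\,(M_{w'}-M_w)\bigr].$$

**Proof.** We can pass from $w$ to $w'$ by raising one value at a time. Over these steps the left side is subadditive and the right side telescopes. So assume that $w$ and $w'$ differ at a single state $x$.

The function $F=M_{w'}-M_w$ is nonnegative and Lipschitz in $g$. By (1), $\varphi$ is injective, so outside finitely many hyperplanes both leaders are unique and locally constant. At such $g$,

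$$L\,\nabla F=\varphi(\ell_w)-\varphi(\ell_{w'}).$$

It follows that $d(\ell_w,\ell_{w'})\le L\langle v_x,\nabla F\rangle$. Indeed, if $\ell_w=x$, this is (1). If $\ell_w\ne x$, then raising $w(x)$ leaves the leader unchanged, and both sides are zero. Now (G3) gives

$$\mathbf E\,d(\ell_w,\ell_{w'})\le L\,\mathbf E\langle v_x,\nabla F\rangle=L\,\mathbf E[\langle v_x,g\rangle F]\le L\,\mathbf E[UF].\qquad ∎$$

**Proof of Theorem 1.** By Lemma 1 and (4), the total service cost is at most $\mathrm{OPT}+\Delta$.

The adversary is oblivious, so the functions $w_t$ do not depend on $g$. Sum Lemma 2 over the pairs $w_{t-1}\le w_t$, then apply (4) and (G2). For an unconditioned Gaussian we obtain

$$\mathbf E\sum_{t=1}^T d(\ell_{w_{t-1}},\ell_{w_t})\le L\,\mathbf E[U]\,(\mathrm{OPT}+\Delta)\le 2\sqrt2\,K\ln (2n)\,(\mathrm{OPT}+\Delta).$$

The sum is nonnegative, so conditioning on $g$ being good multiplies its expectation by at most $4/3$. Finally, $\frac43\cdot2\sqrt2<4$. ∎

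## 4 Embedding an arbitrary metric space

### 4.1 Construction

Let $B(y,s)$ be the closed ball of radius $s$ about $y$, and let

$$e_{y,s}=\frac{\mathbf 1_{B(y,s)}}{\sqrt{|B(y,s)|}}\in\mathbb R^X .$$

Let $R$ be the finite set of numbers $r=2^j$, $j\in\mathbb Z$, for which some distance in $X$ lies in $(2r,4r]$. The intervals $(r/2,r]$, $r\in R$, are disjoint subsets of $[0,\Delta]$. Our map has one block of $n$ coordinates for the whole range of radii, and one block for each of these intervals:

$$\psi(y)=\left(\int_0^\Delta e_{y,s}\,ds,\ \ \Bigl(\int_{r/2}^{r} e_{y,s}\,ds\Bigr)_{r\in R}\right).$$

### 4.2 Performance

In both lemmas we fix $x$ and list the states as $z_1=x,z_2,\dots,z_n$ in nondecreasing order of distance from $x$.

**Lemma 3** *For all $x,y$, we have $\|\psi(x)-\psi(y)\|\le4\sqrt{H_n}\;d(x,y)$.*

**Proof.** Let $\delta=d(x,y)$ and let $h(s)=|B(x,s)|^{-1/2}$, a nonincreasing function. Fix $k$ and put $p=d(x,z_k)$, so that $h(p)\le1/\sqrt k$. When $s\ge p+\delta$ we have $z_k\in B(y,s)\subseteq B(x,s+\delta)$, and so $e_{y,s}(z_k)\ge h(s+\delta)$. Therefore

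$$e_{x,s}(z_k)-e_{y,s}(z_k)\le
\begin{cases}
0 & \text{if } s<p,\\
h(p) & \text{if } p\le s<p+\delta,\\
h(s)-h(s+\delta) & \text{if } s\ge p+\delta .
\end{cases}$$

The right side is nonnegative. Its integral over the last range telescopes to at most $\int_{p+\delta}^{p+2\delta}h(s)\,ds\le\delta h(p)$. Its total integral is thus at most $2\delta/\sqrt k$.

Consider the positive parts of the coordinates of $\psi(x)-\psi(y)$ that belong to $z_k$. The one in the first block is at most $2\delta/\sqrt k$. Those in the other blocks *sum* to at most $2\delta/\sqrt k$, because their intervals are disjoint. So their squares total at most $8\delta^2/k$.

Summing over $k$, the positive coordinates contribute at most $8H_n\delta^2$ to $\|\psi(x)-\psi(y)\|^2$. Exchanging $x$ and $y$ gives the same bound for the negative coordinates. ∎

To expose $x$ we use a linear functional that gives every ball about $x$ the value 1 and gives no ball more. The extra blocks let us cancel the value of the small balls about any other state.

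**Lemma 4** *For every $x$ there is a vector $u_x$ with $\|u_x\|\le2\sqrt{H_n}$ such that $\langle u_x,\psi(x)-\psi(y)\rangle\ge d(x,y)/8$ for all $y$.*

**Proof.** Define $a\in\mathbb R^X$ by $a(z_k)=\sqrt k-\sqrt{k-1}$. Since $a(z_k)\le1/\sqrt k$, we have $\|a\|^2\le H_n$. The entries of $a$ are positive and decreasing, so any $k$ of them sum to at most $\sqrt k$, with equality for the first $k$. Hence, for all $y$ and $s$,

$$\langle a,e_{y,s}\rangle\le1=\langle a,e_{x,s}\rangle . \tag{5}$$

For $r\in R$, let $a_r$ agree with $a$ on the annulus $A_r=\{z: r<d(x,z)\le5r\}$ and vanish elsewhere. Set

$$u_x=\bigl(a,\ (-a_r)_{r\in R}\bigr).$$

Each state lies in at most three annuli, so $\|u_x\|^2\le4H_n$. For every $y$,

$$\langle u_x,\psi(y)\rangle=\int_0^\Delta\langle a,e_{y,s}\rangle\,ds-\sum_{r\in R}\int_{r/2}^r\langle a_r,e_{y,s}\rangle\,ds . \tag{6}$$

For $y=x$, this equals $\Delta$, by (5) and because $B(x,s)$ misses $A_r$ when $s\le r$.

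For $y\ne x$, choose $r\in R$ with $2r<d(x,y)\le4r$. Then $B(y,s)\subseteq A_r$ for all $s\le r$. So the term for this $r$ in (6) exactly cancels the part of the first integral over $(r/2,r]$. The other subtracted terms are nonnegative, and (5) gives

$$\langle u_x,\psi(y)\rangle\le\Delta-r/2\le\Delta-d(x,y)/8 .\qquad ∎$$

**Proof of Theorem 2.** Take $\varphi=\psi/(4\sqrt{H_n})$ and $v_x=32\sqrt{H_n}\,u_x$. Lemmas 3 and 4 give the two inequalities in (1), and $\|v_x\|\le64H_n$. ∎

**Corollary 5** *On every $n$-point metric space there is a randomized MTS algorithm whose competitive ratio against an oblivious adversary is at most*

$$1+256\,H_n\ln 2n=O(\log^2 n).$$

**Proof.** Use the embedding of Theorem 2 in Theorem 1. ∎

## 5 Side notes

Corollary 5 contains the main theorem of [BBBT97]. It also contains that paper's main technical result, the $O(\log^2 n)$ ratio for $\Omega(\log^2 n)$-HSTs. We do not recover the sharper $O(\log n)$ ratio that [BCLL19] proves for the special case of HSTs.

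The service cost of Strategy 1 is at most $\mathrm{OPT}+\Delta$ for every outcome of its random choice. The strategy is therefore 1-competitive for service and $O(\log^2 n)$-competitive for movement, which is the refined guarantee of [CL22, EL22] for general metrics.

The proof is unchanged if tasks may take the value $\infty$, provided each task is finite somewhere. The $k$-server problem on $k+c$ points is such a system, with $\binom{k+c}{c}\le(k+1)^c$ states. So the $k$-server consequence in [BBBT97] follows as well, with ratio $O(c^2\log^2(k+1))$.

## 6 Conclusions

The optimal general bound for metrical task systems is attained by following the leader of the work function under one fixed perturbation. All of the geometry needed lies in the two inequalities of (1), which an explicit average over balls satisfies.

A recent preprint [Ope26] announces an $O(\log^2 k)$ ratio for the $k$-server problem on all metrics. Can that bound also be obtained by perturbing the work function? And can a different perturbation give an equally short proof of the $O(\log n)$ ratio for HSTs?

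## Appendix

Here are the standard proofs of the three Gaussian facts. The first two use the identity $\mathbf E\,e^{\theta\langle u,g\rangle}=e^{\theta^2\|u\|^2/2}$.

**Proof of (G1).** Apply Markov's inequality to $e^{L\langle u,g\rangle}$. ∎

**Proof of (G2).** Let $U=\max_i|\langle u_i,g\rangle|$. For $\theta>0$, Jensen's inequality gives $e^{\theta\,\mathbf EU}\le\mathbf E\,e^{\theta U}\le2n\,e^{\theta^2K^2/2}$. Take logarithms and set $\theta=\sqrt{2\ln 2n}/K$. ∎

**Proof of (G3).** By rotation and scaling, assume that $u$ is the first basis vector. Fix the other coordinates. Then $F$ becomes a Lipschitz function $f$ of one variable, which is absolutely continuous and grows at most linearly. The Gaussian density $\gamma$ satisfies $\gamma'(s)=-s\gamma(s)$, so integration by parts gives $\int f'(s)\gamma(s)\,ds=\int sf(s)\gamma(s)\,ds$. Now average over the other coordinates. ∎
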